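# A Direct Proof of the Random Code Bounds for the Arbitrarily Varying Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Pereg and Steinberg's partial decode-forward and cutset bounds on the random code capacity of the arbitrarily varying relay channel with finite alphabets. The code consists of one random codebook and three threshold tests, and is analyzed directly for each state sequence. No compound channels, types or permutations are needed. The argument yields a lower bound that is never below the original one, and an example shows that it can be strictly higher.

**Index Terms.** Arbitrarily varying channel, relay channel, random code, partial decode-forward, threshold decoding.

## I. Introduction

In van der Meulen's relay channel [13], a third terminal listens to a transmission and helps the receiver, using only what it has heard so far. Cover and El Gamal [4] bounded the capacity from above by the cutset bound, and from below by block Markov schemes in which the relay decodes all or part of the message. These schemes can also be run with the backward decoding of Willems and van der Meulen [14]; see [6, Ch. 16].

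In an arbitrarily varying channel (AVC), a jammer selects the channel state at every instant. Blackwell, Breiman and Thomasian [3] found the capacity when the terminals share randomness hidden from the jammer. Their approach, developed further by Stiglitz [12], treats the random codebook itself as the shared randomness and decodes with a metric suited to a least favorable channel. The sufficiency of one additive metric for a convex family of channels is also familiar from mismatched decoding [5], [1], [10, Sec. 2.4.4]. A different approach is Ahlswede's robustification [2], which turns a compound channel code into an AVC code by permuting its coordinates at random.

Pereg and Steinberg [8, Theorem 4] proved partial decode-forward and cutset bounds on the random code capacity of the arbitrarily varying relay channel (AVRC); see also the journal version [9]. Their proof of the lower bound, the only one we know of, uses robustification. Since a causal relay cannot permute time freely, it takes four stages [8, Apps. A, C, D]:

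1. constructing a compound relay code, whose decoders search over state types;
2. extending it to a model whose state distribution changes between blocks;
3. applying robustification recursively over the blocks;
4. transferring the permutations to the three terminals without violating causality.

Here we prove the same theorem, under the same finite-alphabet assumption, without any of these stages. A separating hyperplane provides a threshold test that works for all state sequences at once. Three such tests decode one block, and a union bound joins the blocks. Apart from the separating hyperplane theorem in finite dimensions, the lower bound uses only the inequalities of Markov and Hoeffding.

The ingredients are classical. The test is a conditional form of the single-metric idea of [3], combined with Shannon's threshold decoding [11]. The code has the structure of [4], [14], the blocks are joined by the usual first-error argument, and the converse is that of [4], applied as in [8]. Our contribution is to combine them into a direct proof for the AVRC. The proof also improves the lower bound of [8], because the receiver decodes two message indices together. The deterministic code results of [8] are not treated here.

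## II. Definitions

### A. Notation

All alphabets are finite, and logarithms are to base 2. We write $[1:K]=\{1,\dots,K\}$, and $\mathcal P(\mathcal S)$ for the set of probability mass functions (pmfs) on $\mathcal S$. Boldface denotes a sequence of length $n$. Conditional pmfs given an event of probability zero are fixed arbitrarily.

### B. Channel Description

An AVRC $\mathcal L$ is specified by a transition pmf $W(y,y_1|x,x_1,s)$. Here $x$ and $x_1$ are the inputs of the sender and the relay, $y$ and $y_1$ are the outputs at the receiver and the relay, and $s\in\mathcal S$ is the state. Given the state sequence, which is unconstrained and unknown to the terminals, the channel is memoryless.

Given $p(u,x,x_1)$ and $q\in\mathcal P(\mathcal S)$, the symbol $I_q$ denotes mutual information under
$$p(u,x,x_1)\sum_s q(s)\,W(y,y_1|x,x_1,s).$$

### C. Coding

*Definition 1 (Code).* A code of length $N$ and rate $R$ has a message set $\mathcal M=[1:\lceil 2^{NR}\rceil]$, an encoder $f:\mathcal M\to\mathcal X^N$, relay maps $f_{1,i}:\mathcal Y_1^{i-1}\to\mathcal X_1$ for $i\in[1:N]$, and a decoder $g:\mathcal Y^N\to\mathcal M$. For message $m$, the inputs at time $i$ are $f_i(m)$ and $f_{1,i}(Y_1^{i-1})$. An error occurs if $g(Y^N)\ne m$.

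*Definition 2 (Random code).* A random code is a code drawn at random, independently of the message and the states, and revealed to all three terminals. A rate $R$ is achievable if, for every $\varepsilon>0$ and all large $N$, some random code of length $N$ and rate $R$ has error probability at most $\varepsilon$ for every $s^N\in\mathcal S^N$. The probability is over the code, the channel and a uniform message. The random code capacity $\mathbb C^\star(\mathcal L)$ is the supremum of such rates.

By linearity, the error bound holds for every $s^N$ if and only if it holds for every distribution on $\mathcal S^N$, which is the formulation in [8].

## III. Main Results

### A. A Test for All State Sequences

Let $P_s(a,c,z)$, $s\in\mathcal S$, be pmfs that share the same $(A,C)$-marginal $p(c)p(a|c)$. One may think of $A$ as a codeword letter, $C$ as a letter known to the decoder, and $Z$ as the observation. Put $P_q=\sum_s q(s)P_s$ and
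$$J=\min_{q\in\mathcal P(\mathcal S)} I_q(A;Z|C),$$
where the information is computed under $P_q$.

**Lemma 1.** For every $\delta>0$ there exist $\theta>0$ and, for each $n$, a set $\mathcal T\subseteq\mathcal A^n\times\mathcal C^n\times\mathcal Z^n$ with the following properties.

1) For every $\mathbf s\in\mathcal S^n$, if the triples $(A_i,C_i,Z_i)\sim P_{s_i}$ are independent, then
$$\Pr\big((\mathbf A,\mathbf C,\mathbf Z)\notin\mathcal T\big)\le e^{-\theta n}.$$

2) For every fixed $(\mathbf c,\mathbf z)$, if $\widetilde{\mathbf A}\sim\prod_{i=1}^n p(\cdot|c_i)$, then
$$\Pr\big((\widetilde{\mathbf A},\mathbf c,\mathbf z)\in\mathcal T\big)\le 2^{-n(J-\delta)}.$$

Appendix A contains the proof. Since part 2 holds for each individual $\mathbf z$, it does not matter how the jammer shapes the output distribution.

### B. The AVRC

For a pmf $p(u,x,x_1)$, with any finite auxiliary alphabet $\mathcal U$, set
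$$J_1=\min_q I_q(U;Y_1|X_1),\qquad J_2=\min_q I_q(X;Y|U,X_1),\qquad J_3=\min_q I_q(X,X_1;Y).$$
The partial decode-forward and cutset rates of [8] are
$$\mathsf R^\star_{DF}(\mathcal L)=\sup_{p(u,x,x_1)}\min\Big\{\min_q I_q(U,X_1;Y)+J_2,\; J_1+J_2\Big\},$$
$$\mathsf R^\star_{CS}(\mathcal L)=\inf_q\max_{p(x,x_1)}\min\big\{I_q(X,X_1;Y),\; I_q(X;Y,Y_1|X_1)\big\}.$$
Our code attains the joint decoding rate
$$\mathsf R^\star_{JD}(\mathcal L)=\sup_{p(u,x,x_1)}\min\{J_3,\;J_1+J_2\}.$$

**Theorem 2.** Every AVRC $\mathcal L$ with finite alphabets satisfies
$$\mathsf R^\star_{DF}(\mathcal L)\le \mathsf R^\star_{JD}(\mathcal L)\le \mathbb C^\star(\mathcal L)\le \mathsf R^\star_{CS}(\mathcal L).$$
At each rate below $\mathsf R^\star_{JD}(\mathcal L)$, there are random codes whose error probability decays exponentially in the length, uniformly over messages and state sequences.

The theorem is proved in Appendix B. Omitting $\mathsf R^\star_{JD}$ from the chain gives exactly [8, Theorem 4]. The next example, which the proof does not need, shows that the first inequality can be strict.

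*Example 1.* Let $X=(X',X'')$, with $X'\in[1:4]$ and $X'',X_1,S\in\{0,1\}$. The outputs are
$$Y_1=X'',\qquad Y=\begin{cases}(0,X')&\text{if }S=0,\\ (1,X_1,E)&\text{if }S=1,\end{cases}$$
where $E$ is the result of passing $X'$ through an erasure channel with erasure probability $1/2$. Appendix C shows that
$$\mathsf R^\star_{DF}(\mathcal L)\le \tfrac32,\qquad \mathsf R^\star_{JD}(\mathcal L)=\mathbb C^\star(\mathcal L)=2.$$

## Appendix A: Proof of Lemma 1

Write $\mathbb E_s$ and $\mathbb E_q$ for expectation under $P_s$ and $P_q$, and let $r=J-\delta/2$. Call a real-valued function $d(a,c,z)$ a *score* if
$$\sum_a p(a|c)\,2^{d(a,c,z)}\le 1\qquad\text{for all }c,z. \tag{1}$$
The scores form a convex set, since $t\mapsto 2^t$ is convex.

*Each $q$ has a score with $\mathbb E_q d>r$.* Let $\lambda(a,c,z)=P_q(a|c,z)/p(a|c)$ on the support of $P_q$, and $\lambda=0$ elsewhere. Then $\sum_a p(a|c)\lambda(a,c,z)\le1$, so $d=\log\big(\eta+(1-\eta)\lambda\big)$ is a score for $0<\eta<1$. For small $\eta$,
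$$\mathbb E_q d\ge I_q(A;Z|C)+\log(1-\eta)>r.$$

*One score has $\mathbb E_s d>r$ for all $s$.* Otherwise, the convex set $\{(\mathbb E_s d)_{s\in\mathcal S}: d\text{ a score}\}$ is disjoint from the orthant $(r,\infty)^{\mathcal S}$. Two disjoint nonempty convex sets in $\mathbb R^{\mathcal S}$ are separated by a hyperplane, so some vector $q\neq0$ satisfies
$$\sum_s q(s)\,\mathbb E_s d\le\sum_s q(s)\,v_s\qquad\text{for all scores }d\text{ and all }v\in(r,\infty)^{\mathcal S}.$$
Letting a single coordinate $v_s\to\infty$ shows that $q(s)\ge0$, so we may scale $q$ to be a pmf. Letting $v\to(r,\dots,r)$ then gives $\mathbb E_q d\le r$ for every score, contradicting the previous paragraph.

Fix such a score $d$, choose $D>0$ with $|d|\le D$, and define
$$\mathcal T=\Big\{(\mathbf a,\mathbf c,\mathbf z):\ \sum_{i=1}^n d(a_i,c_i,z_i)\ge n(J-\delta)\Big\}.$$

In part 1, the sum has mean above $n(J-\delta/2)$. By Hoeffding's inequality [7], a sum of $n$ independent terms in $[-D,D]$ falls at least $nt$ below its mean with probability at most $e^{-nt^2/(2D^2)}$. Taking $t=\delta/2$ proves part 1 with $\theta=\delta^2/(8D^2)$.

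In part 2, independence and (1) give $\mathbb E\,2^{\sum_i d(\widetilde A_i,c_i,z_i)}\le1$, and the claim follows from Markov's inequality. ∎

## Appendix B: Proof of Theorem 2

Since $U-(X,X_1)-Y$ is a Markov chain under every $q$,
$$I_q(X,X_1;Y)=I_q(U,X_1;Y)+I_q(X;Y|U,X_1).$$
Minimizing over $q$ gives $J_3\ge\min_q I_q(U,X_1;Y)+J_2$, and hence $\mathsf R^\star_{DF}\le\mathsf R^\star_{JD}$. The other two inequalities are proved below.

### A. Partial Decode-Forward Lower Bound

Fix $p(u,x,x_1)$, and let $R_0=\min\{J_3,J_1+J_2\}$. We show that every $R$ with $0<R<R_0$ is achievable. Choose $\delta>0$ and a number of blocks $B$ such that
$$\frac{B-1}{B}\,(R_0-4\delta)>R. \tag{2}$$
Write $R_0=R'+R''$ with $0\le R'\le J_1$ and $0\le R''\le J_2$, and put
$$K=\lceil 2^{n(R'-2\delta)}\rceil,\qquad L=\lceil 2^{n(R''-2\delta)}\rceil.$$
Noting that $L\le 2\cdot2^{nR''}$, we have
$$K-1\le 2^{n(J_1-2\delta)},\qquad L-1\le 2^{n(J_2-2\delta)},\qquad (K-1)L\le 2\cdot 2^{n(J_3-2\delta)}. \tag{3}$$

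Apply Lemma 1 to the following three marginals of $p(u,x,x_1)W(y,y_1|x,x_1,s)$, and let $\theta$ be the smallest of the three constants obtained.

| Test | $A$ | $C$ | $Z$ | $J$ |
|---|---|---|---|---|
| $\mathcal T_1$ | $U$ | $X_1$ | $Y_1$ | $J_1$ |
| $\mathcal T_2$ | $X$ | $(U,X_1)$ | $Y$ | $J_2$ |
| $\mathcal T_3$ | $(X,X_1)$ | constant | $Y$ | $J_3$ |

*Codebook Generation:* For $j,k\in[1:K]$ and $\ell\in[1:L]$, draw three layers of words,
$$\mathbf x_1(j)\sim\prod_i p_{X_1},\qquad \mathbf u(j,k)\sim\prod_i p_{U|X_1}\big(\cdot\,|\,x_{1,i}(j)\big),$$
$$\mathbf x(j,k,\ell)\sim\prod_i p_{X|U,X_1}\big(\cdot\,|\,u_i(j,k),x_{1,i}(j)\big).$$
The words in each layer are independent given the earlier layers. This codebook $\mathcal F$ is the shared randomness, and the same codebook serves in all blocks.

The codebook determines two decision rules.

- The relay's rule $\phi(j,\mathbf y_1)$ returns the unique $k$ such that $\big(\mathbf u(j,k),\mathbf x_1(j),\mathbf y_1\big)\in\mathcal T_1$.
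- The receiver's rule $\psi(k,\mathbf y)$ returns the unique $(j,\ell)$ such that
$$\big(\mathbf x(j,k,\ell),(\mathbf u(j,k),\mathbf x_1(j)),\mathbf y\big)\in\mathcal T_2\quad\text{and}\quad\big((\mathbf x(j,k,\ell),\mathbf x_1(j)),\mathbf y\big)\in\mathcal T_3.$$

If there is no unique candidate, they return $1$ and $(1,1)$, respectively.

*Encoding:* A message is a list $(k_b,\ell_b)_{b=1}^{B-1}$. Set $k_0=k_B=\ell_B=1$. In block $b\in[1:B]$, the sender transmits $\mathbf x(k_{b-1},k_b,\ell_b)$.

*Relay Encoding:* Starting from $\tilde k_0=1$, the relay transmits $\mathbf x_1(\tilde k_{b-1})$ in block $b$, and afterwards computes $\tilde k_b=\phi(\tilde k_{b-1},\mathbf y_{1,b})$. This is strictly causal.

*Backward Decoding:* Starting from $\hat k_B=1$, the receiver computes $(\hat k_{b-1},\hat\ell_b)=\psi(\hat k_b,\mathbf y_b)$ for $b=B,\dots,1$.

*Analysis of Probability of Error:* First consider an isolated block, with fixed indices $(j,k,\ell)$, a fixed state sequence $\mathbf s$, and inputs $\mathbf X(j,k,\ell)$ and $\mathbf X_1(j)$. Say that the block *fails* if
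$$\phi(j,\mathbf Y_1)\ne k\quad\text{or}\quad\psi(k,\mathbf Y)\ne(j,\ell). \tag{4}$$
A failure requires that the true words be rejected or that a wrong candidate be accepted.

Over the random codebook and the channel, the tuples $(U_i,X_i,X_{1,i},Y_i,Y_{1,i})$ formed by the true words and the outputs are independent, with laws $p(u,x,x_1)W(y,y_1|x,x_1,s_i)$. By part 1 of Lemma 1, the true words pass all three tests, except with probability at most $3e^{-\theta n}$.

The wrong candidates are of three kinds.

1. The relay has $K-1$ candidates $k'\ne k$. Given $(\mathbf X_1(j),\mathbf Y_1)$, the word $\mathbf U(j,k')$ has law $\prod_i p_{U|X_1}(\cdot|X_{1,i}(j))$.
2. The receiver has $L-1$ candidates $(j,\ell')$ with $\ell'\ne\ell$. Given $(\mathbf U(j,k),\mathbf X_1(j),\mathbf Y)$, the word $\mathbf X(j,k,\ell')$ has law $\prod_i p_{X|U,X_1}(\cdot|U_i(j,k),X_{1,i}(j))$.
3. The receiver has $(K-1)L$ candidates $(j',\ell')$ with $j'\ne j$. The pair $(\mathbf X(j',k,\ell'),\mathbf X_1(j'))$ is independent of $\mathbf Y$ and has law $\prod_i p_{X,X_1}$.

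By part 2 of Lemma 1, a candidate of kind $t$ passes $\mathcal T_t$ with probability at most $2^{-n(J_t-\delta)}$. The union bound and (3) show that, for all indices and all $\mathbf s$, the isolated block fails with probability at most
$$\varepsilon_n=3e^{-\theta n}+4\cdot2^{-n\delta}. \tag{5}$$

Now consider the actual transmission, with a fixed message, fixed states $(\mathbf s_1,\dots,\mathbf s_B)$ and, for the moment, a fixed codebook $\mathcal F$. Say that block $b$ fails if its outputs satisfy (4) with the *true* indices $(j,k,\ell)=(k_{b-1},k_b,\ell_b)$. Let $e_b(\mathcal F)$ be the failure probability, given $\mathcal F$, of an isolated block with these indices and states $\mathbf s_b$.

If no block before $b$ fails, then forward induction gives $\tilde k_{b-1}=k_{b-1}$, so block $b$ has the same inputs as the isolated block. As the channel is memoryless, block $b$ is the first to fail with probability at most $e_b(\mathcal F)$. If no block fails at all, then backward induction from $\hat k_B=k_B$ shows that the receiver recovers the message. Averaging over $\mathcal F$ and using (5), we obtain
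$$\Pr(\text{error})\le\sum_{b=1}^B\mathbb E\,e_b(\mathcal F)\le B\varepsilon_n \tag{6}$$
for every message and every state sequence.

For a given length $N$, take $n=\lfloor N/B\rfloor$ and ignore the leftover channel uses. There are $(KL)^{B-1}\ge2^{n(B-1)(R_0-4\delta)}$ messages, which by (2) is at least $\lceil2^{NR}\rceil$ for large $N$. Surplus messages may be dropped, since (6) holds for each message. As $B$ is fixed, $B\varepsilon_n$ decays exponentially in $N$. ∎

### B. Cutset Upper Bound

Fix $q\in\mathcal P(\mathcal S)$, and let the states be i.i.d. according to $q$. If a random code of length $N$ and rate $R$ has error at most $\varepsilon$ for every $s^N$, then one of its realizations has error at most $\varepsilon$ under these i.i.d. states. Use this deterministic code with a uniform message $M$. Fano's inequality gives
$$(1-\varepsilon)NR-1\le I(M;Y^N).$$

Let $G_i=(Y^{i-1},Y_1^{i-1})$. Then $X_{1,i}$ is a function of $G_i$. Since $S_i$ is independent of $(M,G_i)$, we have the Markov chain $(M,G_i)-(X_i,X_{1,i})-(Y_i,Y_{1,i})$. Therefore
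$$I(M;Y^N)\le\sum_{i=1}^N I(M,Y^{i-1};Y_i)\le\sum_{i=1}^N I_q(X_i,X_{1,i};Y_i),$$
and
$$I(M;Y^N)\le I(M;Y^N,Y_1^N)=\sum_{i=1}^N I(M;Y_i,Y_{1,i}|G_i,X_{1,i})\le\sum_{i=1}^N I_q(X_i;Y_i,Y_{1,i}|X_{1,i}).$$

Both $I_q(X,X_1;Y)$ and $I_q(X;Y,Y_1|X_1)$ are concave in $p(x,x_1)$, since each is an entropy or a conditional entropy minus a linear term. Evaluating both at the average of the $N$ input pmfs yields
$$(1-\varepsilon)R-\frac1N\le\max_{p(x,x_1)}\min\big\{I_q(X,X_1;Y),\;I_q(X;Y,Y_1|X_1)\big\}.$$
Let $N\to\infty$ and $\varepsilon\to0$, and then take the infimum over $q$. ∎

## Appendix C: Analysis of Example 1

Take $X',X'',X_1$ independent and uniform, and $U=X''$, so that $J_1=1$. The output $Y$ reveals the state, so $I_q(X;Y|U,X_1)$ and $I_q(X,X_1;Y)$ are averages of their values in the two states. The first equals $2$ in state $0$ and $1$ in state $1$. The second equals $2$ in both states. Hence $J_2=1$, $J_3=2$, and $\mathsf R^\star_{JD}\ge2$.

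In state $0$, every input pmf has $I(X,X_1;Y)=H(X')\le2$, so $\mathsf R^\star_{CS}\le2$. Theorem 2 now gives $\mathsf R^\star_{JD}=\mathbb C^\star=2$.

For an arbitrary $p(u,x,x_1)$, put $h=H(X'|U,X_1)$. State $0$ gives $\min_q I_q(U,X_1;Y)\le 2-h$, and state $1$ gives $J_2\le h/2$. Also $J_1\le1$, since $Y_1$ is binary. Thus
$$\mathsf R^\star_{DF}\le\max_{0\le h\le2}\min\Big\{2-\frac h2,\;1+\frac h2\Big\}=\frac32.\qquad∎$$
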